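# Closed rewriting systems need samples of busy beaver size

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm LARS of Eyraud, de la Higuera and Janodet identifies the languages of closed delimited string-rewriting systems in polynomial time, from characteristic samples that are finite but need not be polynomial. We show that "finite" cannot be replaced by any computable bound, whatever the learner. Let B(n) be the longest running time of a halting program of at most n bits. For every ε > 0 and all large n, there are two closed systems of size at most n over two letters, with distinct finite languages, that agree on all strings of length up to B((1−ε)n). They have the same axiom, their rules depend on ε only, and every rule is used by a short positive example. The coefficient of n is optimal: over two letters, samples of size B(n+o(n)) suffice for a polynomial-time enumerative learner of all hybrid almost nonoverlapping systems, closed or not. We also prove that closedness, the consistency of a rule and the equivalence of closed systems are undecidable. Finally, we refute the conjecture that LARS learns only context-free languages, with a closed system made of one rule.

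**Keywords** Grammatical inference · Rewriting systems · Characteristic samples · Lower bounds

## 1. Introduction

A result on identification in the limit guarantees that a learner succeeds once certain examples are present. Its value depends on how large these examples must be. In the model of Gold (1978) and de la Higuera (1997), one asks for a *characteristic sample* whose size is polynomial in that of the target. Deterministic finite automata meet this requirement and context-free grammars do not.

One response has been to relax the requirement. A small grammar may use some of its rules only in very long strings, so the sample may be allowed to grow with the smallest set of strings that uses every rule (Eyraud, Heinz, & Yoshinaka, 2016).

Another response has been to change the representation. Eyraud, de la Higuera and Janodet (2007) describe a language as the set of strings that rewrite to a given axiom. Their algorithm LARS identifies the systems that are *closed*. Roughly, such a system contains every rule, up to its largest one, that applies to the language and preserves membership. They prove that a finite characteristic sample exists and note that it need not be polynomial, but they give no bound on its size.

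For unrestricted rewriting systems there are reasons to be pessimistic. Many questions about Church-Rosser systems are undecidable (Ó'Dúnlaing, 1983; Sénizergues, 1990), including the finiteness of a congruence class (Narendran, Ó'Dúnlaing, & Rolletschek, 1985). More recently, Chen, Ma and Li (2025) showed that an effectively presented class has a computable bound on the length of the necessary examples exactly when its equivalence problem is decidable.

These results do not settle the case of closed systems. Closedness is a semantic condition, and a strong one: no short string may be interchangeable with a shorter one unless the system has the corresponding rule. A closed system is determined by its language and its largest rule, apart from rules that never apply. One could therefore hope for an exponential bound, or for a polynomial bound in the relaxed sense.

In this paper we show that neither exists. Over two letters, the worst-case amount of data for closed systems of size \(n\), under the best possible learner, lies between
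\[
B((1-\varepsilon)n)\qquad\text{and}\qquad B((1+\varepsilon)n)
\]
for every \(\varepsilon>0\) and all large \(n\). Here \(B\) is the busy beaver function for programs measured in bits. The lower bound holds for finite languages, and for systems in which no rules overlap and every rule is used by a short example. It holds even if the learner is given the axiom and told that the rule set is one of two fixed sets.

We use several classical tools: recording the history of a computation (Bennett, 1973), simulating machines by Church-Rosser systems as in the papers cited above, and deriving a lower bound from two languages that are hard to separate (de la Higuera, 1997). The new part is to make the systems closed, over two letters and with almost no loss in size. Every unintended short rule must fail somewhere in the language, while two particular rules must fail only on enormous strings.

Eyraud et al. also suspected that closedness, consistency and equivalence are undecidable, and we confirm all three. They conjectured that LARS cannot learn a context-sensitive language that is not context-free. This is false already for the rule \(aabb\vdash ba\).

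Sections 2 and 3 fix the learning model and recall the systems. Section 4 gives the construction. Section 5 derives the bounds and the undecidability results, and Section 6 treats the one-rule example.

## 2. Learning languages from samples

We write \(\lambda\) for the empty string, \(|w|\) for the length of \(w\), and \(|w|_c\) for the number of occurrences of the letter \(c\) in \(w\). The *hierarchical order* \(\lhd\) compares strings by length and then lexicographically. On \(\{a,b\}\) we take \(a<b\).

**Definition 1 (Characteristic sample).** A *sample* for \(L\subseteq\Sigma^*\) is a pair of finite sets \(S_+\subseteq L\) and \(S_-\subseteq\Sigma^*\setminus L\). Its *size* is the total length of its strings. A *learner* is any map, computable or not, from samples to descriptions of languages. A sample for \(L\) is *characteristic* for a learner if the learner returns a description of \(L\) on every sample for \(L\) that contains it.

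Fix a Turing machine \(U\) with binary inputs and a separate output tape. We assume that it is universal in the following sense. For each partial computable \(g:\{0,1\}^*\to\mathbb N\) there is a string \(\pi\) such that \(U\) halts on \(\pi y\) exactly when \(g(y)\) is defined, and then outputs \(g(y)\) in unary. Let \(\mathrm{time}(x)\) be the running time of \(U\) on \(x\).

**Definition 2 (Busy beaver function).** \(B(n)\) is the maximum of \(\mathrm{time}(x)\) over the inputs \(x\) of length at most \(n\) on which \(U\) halts.

This is the program-length version of the function of Radó (1962). For each partial computable \(g\) there is a constant \(c_g\) such that
\[
g(y)\le B(|y|+c_g)\quad\text{whenever } g(y) \text{ is defined.}\tag{1}
\]
In particular, for any fixed \(c>0\), the function \(B(cn)\) eventually exceeds every computable function of \(n\).

## 3. Defining languages with closed systems

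We recall the notions of Eyraud et al. (2007). A string \(w\) is processed in the form \(\$w£\), where \(\$\) and \(£\) are markers outside \(\Sigma\). The two sides of a rule \(l\vdash r\) are strings over \(\Sigma\). They may both be preceded by \(\$\), and they may both be followed by \(£\). The rule rewrites \(ulv\) into \(urv\). A *delimited string-rewriting system* (DSRS) is a finite set \(\mathcal R\) of rules, and \(\|\mathcal R\|\) is the total length of their sides.

The order \(\prec\) compares possibly marked strings by applying \(\lhd\) to their unmarked parts. Ties are broken by \(w\prec \$w\prec w£\prec\$w£\). Rules are compared by left-hand side and then by right-hand side.

A rule \(l\vdash r\) is *hybrid* if \(|r|<|l|\), or if it begins with \(\$\) and \(r\prec l\). A system is *almost nonoverlapping* (ANo) if any two overlapping rule applications to a string give the same result.

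**Definition 3 (Presentation).** A *presentation* is a pair \(\langle\mathcal R,e\rangle\), where \(\mathcal R\) is an ANo DSRS with hybrid rules and \(\$e£\) is irreducible. We call \(e\) the *axiom*. The size of the presentation is \(\|\mathcal R\|+|e|\), and its language is
\[
\mathcal L(\mathcal R,e)=\{w\in\Sigma^*:\ \$w£\vdash^*\$e£\}.
\]

Such systems have derivations of polynomial length and unique normal forms (Eyraud et al., 2007, Theorems 1 and 2). Hence membership is decidable in polynomial time.

**Definition 4 (Closed presentation).** A rule \(l\vdash r\) is *applicable* to \(L\) if \(l\) occurs in a string of \(\$L£\). It is *consistent* with \(L\) if \(ulv\in\$L£\iff urv\in\$L£\) for all \(u,v\). A presentation \(\langle\mathcal R,e\rangle\) of \(L\) is *closed* if \(\mathcal R\) contains every hybrid rule that is applicable to \(L\), consistent with \(L\), and not greater than the greatest rule of \(\mathcal R\).

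By uniqueness of normal forms, every rule of a presentation is consistent with its language. Theorem 5 of Eyraud et al. states that the language of every closed presentation has a finite characteristic sample for LARS.

**Lemma 1.** *No hybrid rule whose left-hand side occurs in \(\$e£\) is consistent with \(\mathcal L(\mathcal R,e)\).*

**Proof:** Applying a hybrid rule decreases a string with respect to \(\lhd\). So \(e\) is the least string of the language, and the rule rewrites it to a string outside the language. □

We call a system *plain* if its rules are unmarked and length-reducing, its left-hand sides are distinct and of equal length, and no nonempty proper suffix of a left-hand side is a prefix of a left-hand side. Plain systems are hybrid and ANo.

## 4. On two systems that short strings cannot separate

This section proves the following result.

**Theorem 1.** *Let \(\varepsilon>0\). There are two plain systems \(\mathcal T_0,\mathcal T_1\) over \(\{a,b\}\), which differ by the exchange of two right-hand sides, a constant \(C\), and a computable map from binary strings \(x\) to irreducible strings \(E_x\) with \(|E_x|\le(1+\varepsilon)|x|+C\), such that the languages \(L_\sigma=\mathcal L(\mathcal T_\sigma,E_x)\) have the following properties.*

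1. *Each rule of \(\mathcal T_\sigma\) is used in a derivation from some string of \(L_\sigma\) of length at most \(|E_x|+C\).*
2. *If \(U\) halts on \(x\), both presentations are closed. The languages \(L_0\) and \(L_1\) are then finite and distinct, and they agree on all strings of length at most \(\mathrm{time}(x)\).*
3. *If \(U\) does not halt on \(x\), then \(L_0=L_1\) and neither presentation is closed.*

*The same holds over a fixed larger alphabet, with rules that all rewrite three letters into two.*

We first describe the idea. Read from right to left, the rules run a machine on an input stored in the axiom. When the machine halts it reaches a state \(h_0\), from which the system with index \(\sigma\) produces a letter \(f_\sigma\). Elsewhere in the axiom, \(h_0\) and a twin \(h_1\) can be produced at once, but symmetrically, so that the two systems generate the same strings there. Only the halting computation breaks this symmetry.

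### 4.1. The rules

We use Turing machines with a one-way infinite tape, whose states are divided into *right* states and *left* states. A transition \(\delta(q,c)=(p,d)\) writes \(d\), enters \(p\), and moves one cell in the direction of \(p\). Any machine takes this form once the direction of its last move is stored in its state.

For \(k\ge1\), let \(\hat x\) be the string obtained by cutting \(x\) into \(\lceil|x|/k\rceil\) groups of at most \(k\) bits, each group being one tape symbol. Let \(M_k\) be a machine that starts in a right state \(q_0\) on the first cell of \(\triangleright\,\hat x\,\square\square\cdots\), never moves off the tape, and works as follows.

- It removes the bits from the groups one at a time and copies them to the blank part of the tape. It remembers only one bit at a time.
- It then simulates \(U\) on \(x\) step by step.
- If \(U\) halts, it writes a symbol \(z\) and enters that cell again in a right state \(h_0\).

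We let \(\delta\) be defined everywhere except at \((h_0,z)\). For each right state \(q\) we add a left state \(\bar q\), with \(\delta(\bar q,c)=(q,c)\) for every tape symbol \(c\). Let \(Q\) be the resulting set of states and \(\Gamma\) the tape alphabet. Then \(|Q|\) does not depend on \(k\), and \(|\Gamma|=O(2^k)\).

The *symbols* are the elements of \(\Gamma\), two end symbols \(\dashv_0,\dashv_1\), and a *history symbol* \(t_{q,c}\) for each pair \((q,c)\) on which \(\delta\) is defined. The *heads* are the states in \(Q\) and four new right heads \(s,h_1,f_0,f_1\). The alphabet \(\Sigma_k\) consists of the heads, a separator \(\#\), and a left copy \(c^L\) and a right copy \(c^R\) of each symbol \(c\). Thus
\[
|\Sigma_k|\le 2^{k+\kappa}\quad\text{for an integer }\kappa\text{ independent of }k.\tag{2}
\]

For a head \(q\) and symbols \(c,d,t\), put
\[
\begin{array}{lll}
[q,c]=q\,c^R, & [q,d,t]=t^Ld^L\,q & \text{if } q \text{ is a right head},\\[2pt]
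[q,c]=c^L q, & [q,d,t]=q\,d^Rt^R & \text{if } q \text{ is a left head}.
\end{array}
\]
For \(\sigma\in\{0,1\}\), the system \(\mathcal R_\sigma\) has the following rules. The index \(i\) ranges over \(\{0,1\}\), and \(\oplus\) is addition modulo 2.
\[
\begin{array}{lll}
\text{(R1)} & [p,d,t_{q,c}]\vdash[q,c] & \text{if }\delta(q,c)=(p,d),\\
\text{(R2)} & [q,t,t]\vdash[q,t] & \text{for } q\in Q \text{ and each history symbol } t,\\
\text{(R3)} & [\bar q,\square,\dashv_{1-i}]\vdash[q,\dashv_i] & \text{for each right state } q\in Q,\\
\text{(R4)} & [h_i,z,z]\vdash[s,z], &\\
\text{(R5)} & [f_{i\oplus\sigma},z,z]\vdash[h_i,z]. &
\end{array}
\]
The two systems differ by the exchange of the right-hand sides in (R5).

**Lemma 2.** *The system \(\mathcal R_\sigma\) is plain. No right-hand side occurs in a left-hand side. The two sides of each rule have different first letters and different last letters.*

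**Proof:** Distinct rules have distinct triples on the left, hence distinct left-hand sides.

Write \(\mathsf L,\mathsf R\) for left and right copies, and \(\rightarrow,\leftarrow\) for right and left heads. A left-hand side has type \(\mathsf{LL}{\rightarrow}\) or \({\leftarrow}\mathsf{RR}\). Its nonempty proper prefixes have types among \(\mathsf L,\ \mathsf{LL},\ {\leftarrow},\ {\leftarrow}\mathsf R\). Its nonempty proper suffixes have types among \({\rightarrow},\ \mathsf L{\rightarrow},\ \mathsf R,\ \mathsf{RR}\). These lists are disjoint, so the system is plain. Right-hand sides have type \({\rightarrow}\mathsf R\) or \(\mathsf L{\leftarrow}\), which appear in neither list.

Finally, consider a rule \([p,d,t]\vdash[q,c]\). If \(p\) and \(q\) have the same direction, then at each end one side has a head and the other does not. Otherwise the rule is of kind (R1) or (R3). The letters at one end are then \(p\ne q\), and those at the other end are copies of \(t\ne c\). □

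### 4.2. The languages

An *expansion* is a rewriting step taken backwards. A *configuration* is a string of left copies, followed by a head, followed by a string of right copies. The head *faces* its neighbour in its own direction. The only possible occurrence of a right-hand side in a configuration consists of the head and the letter it faces. Expanding it gives another configuration, whose head faces away from the two new copies.

We use the following configurations \(\omega_1,\dots,\omega_N\) as *seeds*:

- the *main seed* \(\omega_1=q_0\,\triangleright^R\hat x^R\dashv_0^R\);
- the *symmetric seed* \(\omega_2=s\,z^Rz^R\);
- the *test seeds* \(\omega_3,\dots,\omega_N\), which are the right-hand sides of the rules (R1)–(R3).

Put
\[
e_x=\#^5\omega_1\#^5\omega_2\cdots\#^5\omega_N\#^5,\qquad K_\sigma=\mathcal L(\mathcal R_\sigma,e_x).
\]
No seed contains a left-hand side and no rule contains \(\#\). Hence \(e_x\) is irreducible and
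\[
K_\sigma=\#^5D_1\#^5D_2\cdots\#^5D_N\#^5,
\]
where \(D_j\) is the set of strings obtained from \(\omega_j\) by zero or more expansions. We call the \(N\) configurations in a string of \(K_\sigma\) its *components*.

For \(j\ge3\), the set \(D_j\) consists of the two sides of one rule, because after one expansion the head faces a separator. Moreover,
\[
D_2=\{s\,z^Rz^R\}\ \cup\ \{z^Lz^Lh_i\,z^R,\ \ z^Lz^Lz^Lz^Lf_i\ :\ i=0,1\}.
\]
None of these sets depends on \(\sigma\).

Let \(\gamma_0=\omega_1,\gamma_1,\gamma_2,\dots\) be the maximal sequence of expansions by (R1)–(R3). It is unique, since these rules have distinct right-hand sides.

**Lemma 3.** *If \(U\) does not halt on \(x\), the sequence is infinite and \(D_1=\{\gamma_0,\gamma_1,\dots\}\). If \(U\) halts on \(x\), the sequence ends with some \(\gamma_\theta=\alpha\,h_0z^R\beta\), where \(\theta\ge\mathrm{time}(x)\), and*
\[
D_1=\{\gamma_0,\dots,\gamma_\theta\}\cup\{\alpha\,z^Lz^Lf_\sigma\,\beta\}.
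\]

**Proof:** Read a configuration of the sequence as follows. Its non-history symbols spell an initial part of the tape of \(M_k\), followed by an end symbol, and the rest of the tape is blank. The head is the state. The scanned cell is the nearest non-history symbol in the direction of the head.

An expansion by (R2) moves the head across one history symbol, so only finitely many such expansions occur in a row. An expansion by (R1) performs one transition. An expansion by (R3) occurs when a right state \(q\) reaches the end symbol, and it appends a blank cell. The state \(\bar q\) then visits the preceding cell, leaves it unchanged, and returns to the new blank in state \(q\).

The sequence therefore follows the computation of \(M_k\), with at least one expansion per step. It stops exactly when \(h_0\) faces \(z^R\). No expansion by (R4) or (R5) is possible before then. At that point (R5) gives one more configuration, which cannot be expanded because \(f_\sigma\) occurs in no right-hand side. □

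### 4.3. The rigidity property

All strings of \(K_\sigma\) begin and end with \(\#\) and contain the same number of \(\#\)'s. Consequently,
\[
\text{no string of }K_\sigma\text{ is a proper prefix or a proper suffix of another.}\tag{3}
\]
The next lemma rules out accidental local relations between these strings.

**Lemma 4.** *Let \(w,w'\in K_\sigma\) with \(|w|-|w'|\in\{1,2\}\). Let \(\mu\) and \(\nu\) be the lengths of their longest common prefix and longest common suffix. If \(\mu+\nu\ge|w|-4\), then \(w=ul_0v\) and \(w'=ur_0v\), where \(|u|=\mu\), \(|v|=\nu\), and \(l_0\vdash r_0\) belongs to \(\mathcal R_0\cup\mathcal R_1\).*

**Proof:** In \(w\), the common prefix does not extend beyond the first component in which the strings differ. Likewise, the common suffix does not extend to the left of the last such component. If two components differed, a whole separator \(\#^5\) would lie outside both, giving \(\mu+\nu\le|w|-5\). So exactly one component differs.

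By the description of the sets \(D_j\), the string \(w\) is then obtained from \(w'\) by one or two expansions of that component, using rules of \(\mathcal R_0\cup\mathcal R_1\). If there is one expansion, the last assertion of Lemma 2 gives the conclusion.

Suppose there are two, by rules \(l_1\vdash r_1\) and \(l_2\vdash r_2\) in this order. Assume that the head of \(l_1\) is a right head, the other case being symmetric. Then \(l_1=t^Ld^Lp\) and \(r_2=p\,c^R\), so that
\[
w'=u\,r_1\,c^R\,v,\qquad w=u\,t^Ld^L\,l_2\,v
\]
for some \(u,v\). By Lemma 2, \(r_1\) does not begin with \(t^L\) and \(l_2\) does not end with \(c^R\). Hence \(\mu+\nu=|u|+|v|=|w|-5\), contrary to the hypothesis. □

**Proposition 1.** *Every hybrid rule that has at most three letters of \(\Sigma_k\) on its left, is applicable to \(K_\sigma\), and is consistent with \(K_\sigma\) belongs to \(\mathcal R_0\cup\mathcal R_1\).*

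**Proof:** All strings of \(K_\sigma\) begin and end with \(\#^5\). So if the rule is marked, its left-hand side occurs in \(\$e_x£\), contradicting Lemma 1.

Thus the rule \(l\vdash r\) is unmarked and \(|r|<|l|\le3\). If \(r=\lambda\), consistency gives \(e_xl\in K_\sigma\), contradicting (3). Hence \(|l|-|r|\in\{1,2\}\).

Choose \(w=XlY\in K_\sigma\). Then \(w'=XrY\in K_\sigma\), and
\[
\mu\ge|X|,\qquad \nu\ge|Y|,\qquad |X|+|Y|\ge|w|-3.
\]
Lemma 4 applies and gives \(\mu+\nu=|w|-3\). All three inequalities are therefore equalities, so \(l=l_0\) and \(r=r_0\). □

### 4.4. Passing to two letters

An ordinary block encoding need not preserve Proposition 1. Different codewords share prefixes and suffixes, so a truncated copy of an encoded rule may be consistent. We exclude all such rules at once by placing their left-hand sides in the axiom.

Let \(j\) be a large integer, and put \(m=j^2+j+1\) and \(k=j(j-1)-\kappa-1\). We choose \(j\) so that \(k\ge1\) and \(m/k\le1+\varepsilon\). The *codewords* are the strings
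\[
a^jb\,v_1b\,v_2b\cdots v_jb\qquad(v_1,\dots,v_j\in\{a,b\}^{j-1}),
\]
except for the one that lies in \(a^*b^*\). They all have length \(m\). This is a synchronizing code of a classical kind (Gilbert, 1960).

No nonempty proper suffix of a codeword is a prefix of a codeword. Indeed, such a prefix would end with \(b\) and hence begin with \(a^j\), whereas \(a^j\) occurs in a codeword only at its beginning. So two occurrences of codewords in any string coincide or are disjoint.

By (2), we can assign distinct codewords to the letters of \(\Sigma_k\). Let \(\varphi\) be the resulting morphism, and call the images of the letters of \(w\) the *blocks* of \(\varphi(w)\). Put
\[
\mathcal T_\sigma=\{\varphi(l)\vdash\varphi(r):\ l\vdash r\in\mathcal R_\sigma\}.
\]
An overlap of two left-hand sides would be aligned on blocks, so \(\mathcal T_\sigma\) is plain by Lemma 2.

Call a binary string *inert* if it contains no side of a rule of \(\mathcal T_\sigma\). This notion does not depend on \(\sigma\). Let \(J\) be the concatenation, in a fixed order, of the strings \(b^mv\,a^m\) for all inert \(v\) with \(|v|\le3m\). Define
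\[
E_x=J\,\varphi(e_x).
\]
Only \(\hat x\) depends on \(x\), so \(|E_x|\le(1+\varepsilon)|x|+C\) for a constant \(C\). We also take \(C\ge 2m\).

**Lemma 5.** *For \(w\in\Sigma_k^*\), every occurrence of a side of a rule of \(\mathcal T_\sigma\) in \(J\varphi(w)\) consists of blocks of \(\varphi(w)\). Hence \(E_x\) is irreducible and \(L_\sigma=J\varphi(K_\sigma)\).*

**Proof:** An occurrence of a codeword that meets \(\varphi(w)\) is one of its blocks. Consider an occurrence inside \(J\). A codeword begins with \(a\) and ends with \(b\), so it neither starts in a pad \(b^m\) nor ends in a pad \(a^m\). If it started in a pad \(a^m\), it would lie in \(a^*b^*\), which we have excluded. So it starts in one of the strings \(v\), and since its length is \(m\), it ends in the same \(v\).

The pads separate the strings \(v\) from each other and from \(\varphi(w)\). A sequence of adjacent codewords therefore lies within a single \(v\) or consists of blocks. Since each \(v\) is inert, the lemma follows. □

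**Proposition 2.** *Every hybrid rule that has at most \(3m\) letters of \(\{a,b\}\) on its left, is applicable to \(L_\sigma\), and is consistent with \(L_\sigma\) belongs to \(\mathcal T_0\cup\mathcal T_1\).*

**Proof:** All strings of \(L_\sigma\) begin with \(J\) and end with \(\varphi(\#^5)\), and both of these are longer than \(3m\). Marked rules are therefore excluded by Lemma 1, as before.

So let the rule be \(l\vdash r\), unmarked, with \(|r|<|l|\le3m\). If \(r=\lambda\), then \(E_xl\in L_\sigma\), which contradicts (3). By applicability and consistency,
\[
XlY=J\varphi(w),\qquad XrY=J\varphi(w')
\]
for some \(X,Y\) and some \(w,w'\in K_\sigma\). Since \(0<|l|-|r|<3m\), we have \(|w|-|w'|\in\{1,2\}\).

Define \(\mu\) and \(\nu\) as in Lemma 4. By (3), the blocks in position \(\mu+1\) from the left exist in both \(\varphi(w)\) and \(\varphi(w')\), and they differ. The same holds in position \(\nu+1\) from the right. Hence
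\[
|X|<|J|+(\mu+1)m,\qquad |Y|<(\nu+1)m.\tag{4}
\]
On the other hand, \(|X|+|Y|\ge|J|+m|w|-3m\). It follows that \(\mu+\nu>|w|-5\). Lemma 4 now gives \(w=ul_0v\) and \(w'=ur_0v\), with \(|u|=\mu\) and \(|v|=\nu\).

By (4), the occurrence of \(l\) meets all three blocks of \(\varphi(l_0)\). To contain a neighbouring block in full, it would need at least \(3m+1\) letters. Since \(u\) and \(v\) are nonempty, \(l\) lies within \(\varphi(w)\), and every codeword occurring in it is one of these three blocks.

If \(l\) contains all three, then \(l=\varphi(l_0)\) and \(r=\varphi(r_0)\), as required. Otherwise the blocks contained in \(l\) spell a proper substring of \(l_0\). By Lemma 2, this substring contains no side of a rule. Then \(l\) is inert and occurs in \(J\), contradicting Lemma 1. □

### 4.5. The closedness property

**Proof of Theorem 1:** We argue with \(\mathcal R_\sigma\), \(e_x\) and \(K_\sigma\). Taking \(k=1\) proves the statement for the larger alphabet. The same argument proves the binary statement, by applying \(w\mapsto J\varphi(w)\) and using Lemma 5, with Proposition 2 in place of Proposition 1.

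*Item 1.* A rule of kind (R1)–(R3) is used on the string obtained by expanding its test seed once. A rule of kind (R4) or (R5) is used on a string obtained by expanding the symmetric seed once or twice.

*Item 2.* By Lemma 3, the two languages are finite and distinct. They differ only in the last element of \(D_1\), whose length exceeds \(\theta\ge\mathrm{time}(x)\).

A rule not greater than the greatest rule of \(\mathcal R_\sigma\) has at most three letters on its left. By Proposition 1, closedness follows once we show that the two rules of \(\mathcal R_{1-\sigma}\setminus\mathcal R_\sigma\) are inconsistent with \(K_\sigma\). Keep all components other than the first equal to their seeds.

- The rule \([f_{1-\sigma},z,z]\vdash[h_0,z]\) rewrites \(\alpha z^Lz^Lf_{1-\sigma}\beta\notin D_1\) into \(\gamma_\theta\in D_1\).
- The rule \([f_\sigma,z,z]\vdash[h_1,z]\) rewrites \(\alpha z^Lz^Lf_\sigma\beta\in D_1\) into \(\alpha h_1z^R\beta\notin D_1\).

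So both rules are inconsistent.

*Item 3.* By Lemma 3, \(K_0=K_1\). The two rules of \(\mathcal R_{1-\sigma}\setminus\mathcal R_\sigma\) belong to a presentation of this language, so they are consistent with it. They are applicable by item 1. Their left-hand sides are distinct and are also left-hand sides of \(\mathcal R_\sigma\). The smaller of the two rules therefore precedes the greatest rule of \(\mathcal R_\sigma\), and the presentation is not closed. □

## 5. Learning closed DSRS's

### 5.1. A lower bound for every learner

**Theorem 2.** *Let \(0<\varepsilon<1\). For all sufficiently large \(n\), there are two closed presentations over \(\{a,b\}\), of size at most \(n\), with the following property. For every learner, at least one of their languages has no characteristic sample made of strings of length at most \(B((1-\varepsilon)n)\).*

*The two presentations have the same axiom and finite languages. Their rule sets are plain and depend on \(\varepsilon\) only. Each has a set of positive examples, of total length \(O_\varepsilon(n)\), that uses all its rules.*

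**Proof:** Choose a halting input \(x\) with \(|x|\le(1-\varepsilon)n\) and \(\mathrm{time}(x)=B((1-\varepsilon)n)\). The presentations of Theorem 1 have size at most \((1-\varepsilon^2)n+O_\varepsilon(1)\), which is at most \(n\) for large \(n\).

Suppose that both languages had characteristic samples made of strings of length at most \(\mathrm{time}(x)\). The languages agree on these strings, so the union of the two samples is a sample for both. On this union the learner must describe both \(L_0\) and \(L_1\), which are distinct.

The remaining assertions follow from Theorem 1, since the number of rules is fixed. □

Thus no computable function bounds the characteristic samples of closed systems, for LARS or for any other learner. This remains true if the function may also depend on the size of the smallest set of examples that uses every rule. Membership queries on shorter strings do not help either, since the two targets answer them identically.

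By the last part of Theorem 1, there is also no computable bound for closed plain systems whose rules rewrite three letters into two, over a suitable fixed alphabet. For plain systems these lengths cannot be reduced. If every right-hand side has at most one letter, the language is effectively deterministic context-free (Book & Otto, 1993). Equivalence is then decidable (Sénizergues, 2001), so identification by enumeration has characteristic samples of computably bounded size.

### 5.2. A matching identification result

The coefficient of \(n\) in Theorem 2 is the best possible, even without closedness. The proof combines identification by enumeration (Gold, 1967) with the usual device of limiting the search according to the amount of data (Pitt, 1989).

**Theorem 3.** *There is a polynomial-time learner that always returns a presentation agreeing with its sample, and for which the language of every presentation of size \(n\) over \(\{a,b\}\) has a characteristic sample of size at most \(B(n+o(n))\).*

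**Proof:** We first encode a presentation of size \(n\) in \(n+o(n)\) bits. In an ANo system the left-hand sides are distinct strings over four symbols. Only \(O(\sqrt n)\) of them have length at most \(\frac14\log_2n\), so there are \(O(n/\log n)\) rules.

The presentation is thus a list of \(t=O(n/\log n)\) strings. Write each of them as two bits for its markers, a self-delimiting code of logarithmic size for its length, and one bit per letter. By concavity of the logarithm, the total is
\[
n+O\big(t\log(2+n/t)\big)=n+o(n).
\]
One can check in polynomial time whether a binary string encodes a presentation.

Given a sample of size \(M\), the learner scans the binary strings \(y\) with \(2^{|y|}\le M\) in hierarchical order. It returns the first presentation so encoded that agrees with the sample. If there is none, it returns the least \(e\in S_+\) as axiom, with the rules \(\$w£\vdash\$e£\) for \(w\in S_+\setminus\{e\}\). If \(S_+\) is empty, this last step is replaced by returning no rules and an axiom longer than every string of \(S_-\). The learner runs in polynomial time and its output agrees with the sample.

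Given a code \(y\), search for the least \(\ell\ge|y|\) such that the language of each earlier code differs from that of \(y\) on some string of length at most \(\ell\). If the search ends, let \(g(y)\) be the total length of all strings of length at most \(\ell\). The function \(g\) is partial computable.

Now let \(y\) be the first code of the target language. Then \(|y|\le n+o(n)\), and the search ends. Consider the sample that labels all strings of length at most \(\ell\). Its size is \(g(y)\ge2^{|y|}\). On any sample for the target that contains it, the learner reaches \(y\) and rejects every earlier code. The sample is therefore characteristic, and (1) bounds its size by \(B(n+o(n))\). □

### 5.3. Three decision problems

**Theorem 4.** *There are fixed plain systems \(\mathcal T_0,\mathcal T_1\) over \(\{a,b\}\) and a fixed hybrid rule \(\rho\) for which the following questions about an irreducible string \(E\) are undecidable.*

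1. *Is \(\langle\mathcal T_0,E\rangle\) closed?*
2. *Is \(\rho\) consistent with \(\mathcal L(\mathcal T_0,E)\)?*
3. *Given that both presentations are closed, is \(\mathcal L(\mathcal T_0,E)=\mathcal L(\mathcal T_1,E)\)?*

**Proof:** Take the systems of Theorem 1 and a rule \(\rho\in\mathcal T_1\setminus\mathcal T_0\). By Section 4.5, \(\langle\mathcal T_0,E_x\rangle\) is closed exactly when \(U\) halts on \(x\), and \(\rho\) is consistent exactly when it does not. This settles the first two questions.

For the third, omit the symmetric seed and one adjacent separator from \(e_x\). Lemmas 3–5 and Propositions 1 and 2 hold with the same proofs. If \(U\) halts on \(x\), the presentations are closed and inequivalent, as before.

If \(U\) does not halt, they are equivalent, and neither \(f_0\) nor \(f_1\) occurs in \(K_\sigma\). By Lemma 5, the encoded rules (R5) are not applicable. Proposition 2 then shows that both presentations are closed in this case too. □

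## 6. One rule and the Chomsky hierarchy

Eyraud et al. (2007, Section 6.2) conjectured that LARS cannot learn a context-sensitive language that is not context-free. It is known that a single rule can generate a non-context-free language from one string. We borrow our rule, in reversed form, from the study of one-rule systems (see Latteux & Roos, 2012, 2019). What matters here is that the resulting presentation is closed. For completeness, we also prove that our choice of axiom gives a non-context-free language.

**Theorem 5.** *The presentation \(\langle\{aabb\vdash ba\},baba\rangle\) is closed, so LARS identifies its language \(L\). This language is context-sensitive and is not context-free.*

**Proof:** The system is plain. Derivations shorten strings, so membership can be decided in linear space and \(L\) is context-sensitive.

*Two invariants.* Let \(\Delta(w)=|w|_a-|w|_b\). The *height* of an occurrence of \(b\) is the value of \(\Delta\) on the prefix before it. Let \(\tau=(\sqrt5-1)/2\), and let \(W(w)\) be the sum of \(\tau^{h}\) over the heights \(h\) of all occurrences of \(b\) in \(w\). Then
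\[
W(uv)=W(u)+\tau^{\Delta(u)}W(v),\qquad W(aabb)=\tau^2+\tau=1=W(ba).
\]
The rule preserves \(\Delta\) and \(W\). Hence every string of \(L\) has \(\Delta=0\) and \(W=2\).

*Closedness.* Consider an applicable, consistent hybrid rule not greater than \(aabb\vdash ba\). Let \(l\) and \(r\) be its sides with the markers removed. Some strings \(XlY\) and \(XrY\) both lie in \(L\), so \(\Delta(l)=\Delta(r)\) and \(W(l)=W(r)\).

The string \(l\) has length at most three or is one of \(aaaa,aaab,aaba,aabb\). If \(l=aabb\), the rule is unmarked and so length-reducing.

Suppose \(|r|=|l|\). Then \(l\ne aabb\), so one of the two letters occurs at most once in \(l\), and \(r\) has the same letter counts. Replacing a substring \(ba\) by \(ab\) strictly decreases \(W\). Thus \(W\) determines the position of that letter, and \(r=l\). This is impossible for a hybrid rule.

So \(|r|<|l|\), and \(l\) has more of each letter than \(r\). Since \(W(r)=W(l)>0\), the string \(r\) contains a \(b\). Therefore \(l\in\{abb,bab,bba,aabb\}\). In the first three cases \(r=b\) and \(W(r)=1\), whereas \(W(l)\) is \(1+\tau\), \(2\) and \(1+1/\tau\) respectively. Hence \(l=aabb\) and \(r\in\{ab,ba\}\). As \(W(ab)=\tau\ne1\), the rule is \(aabb\vdash ba\).

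*Non-context-freeness.* Let \(Z=L\cap a^*\{ab,aabb\}^*b^*\). Since \(\Delta=0\) on \(L\), every string of \(Z\) has the form \(a^nPb^n\) with \(P\in\{ab,aabb\}^*\). The suffix \(b^n\) contributes \(\tau+\dots+\tau^n<1/\tau<2\) to \(W\). Each of the \(|P|/2\) occurrences of \(b\) in \(P\) has height \(n+1\) or \(n+2\). Since \(W=2\),
\[
2(2-1/\tau)\,\tau^{-n-1}\le|P|\le4\,\tau^{-n-2}.\tag{5}
\]

The set \(Z\) is infinite. To see this, suppose that \(a^np_1\cdots p_tb^n\in L\), where \(t\ge2\), each \(p_i\) is \(ab\) or \(aabb\), and some \(p_i\) is \(aabb\). The string \(aabb\,aabb\) is an example. Write \(p_i=ap_i'b\), and expand the \(t-1\) occurrences of \(ba\) between consecutive factors. The result is
\[
a^{n+1}\,p_1'\,aabb\,p_2'\cdots aabb\,p_t'\,b^{n+1}\in L.
\]
Its middle part has at least one factor \(aabb\) and at least one factor \(p_i'=ab\). So the step can be repeated indefinitely.

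Assume that \(L\) is context-free. Then so is \(Z\), and so is the image of \(Z\) under the finite transducer that renames the initial run of \(a\)'s. By Parikh's theorem, the pairs
\[
(\text{length of the initial run of } w,\ |w|),\qquad w\in Z,
\]
form an infinite semilinear set. Such a set contains a nonconstant arithmetic progression of pairs.

The initial run of \(a^nPb^n\) has length \(n+1\) or \(n+2\). By (5), the second coordinate of each pair is within constant factors of \(\tau^{-i}\), where \(i\) is the first coordinate. No nonconstant arithmetic progression has this property, which is a contradiction. □

## 7. Conclusion and future work

We have shown that the finite characteristic samples of closed systems admit no computable bound, for any learner. Over two letters, the worst case is \(B((1+o(1))n)\), both for closed systems and for all hybrid ANo systems. Removing markers and overlaps does not avoid the lower bound. Neither does requiring finite languages or short examples for every rule. We have also proved the three undecidability statements anticipated by Eyraud et al., and found a non-context-free language that LARS learns with one rule.

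Our hard systems have a fixed but very large number of rules, and the results concern the worst case only. It remains open how few rules suffice to exclude a computable bound. In particular, we do not know whether closed one-rule systems admit one. Finally, the upper bound of Theorem 3 is obtained by enumeration, and we do not know whether LARS itself attains the coefficient 1.
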